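\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Slope of the Capacity Region at the Corner Points of a Two-User Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the rate that user~1 of a weak two-user Gaussian interference channel (GIC) gains when user~2 backs off by $\varepsilon$ from its single-user capacity. Let $a$ and $b$ be the cross-link gains into receivers~2 and~1, and let $P_1,P_2$ be the powers. Whenever $a(1+bP_2)\ge 9$, we derive an explicit outer bound that is linear in $\varepsilon$ and passes through the corner point. For all fixed $a,b\in(0,1)$, its slope tends to a number below $2-a$ as $P_2\to\infty$. In contrast, every bound that removes the interference at receiver~1 has a slope above $1/a$. If $a\ge\frac12$, $a+b\ge1$ and $P_1$ exceeds an explicit threshold, Han--Kobayashi coding with time sharing matches the new slope up to $O(1/P_2)$. This determines the slope of the capacity region in the interference-limited regime for these gains. For a symmetric GIC with a gain in $[\frac35,1)$, we also determine the limit of the rate gain for every fixed $\varepsilon$ as the power tends to infinity.
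\end{abstract}

\section{Introduction}
A two-user Gaussian interference channel (GIC) in standard form is described by
\begin{equation}
Y_1=X_1+\sqrt{a_{12}}\,X_2+Z_1,\qquad Y_2=\sqrt{a_{21}}\,X_1+X_2+Z_2 .
\end{equation}
The noises are real, white and standard Gaussian, and the inputs have average powers at most $P_1,P_2>0$. We only consider {\em weak} GICs, and we write
$$a\triangleq a_{21}\in(0,1),\qquad b\triangleq a_{12}\in(0,1).$$
Logarithms are natural, and $\gamma(x)\triangleq\frac12\log(1+x)$. Let
$$C_2\triangleq\gamma(P_2),\qquad R_1^*\triangleq\gamma\Bigl(\frac{aP_1}{1+P_2}\Bigr),\qquad S\triangleq R_1^*+C_2=\gamma(aP_1+P_2).$$
For $0\le\varepsilon\le C_2$, let $R(\varepsilon)$ be the largest $R_1$ such that $(R_1,C_2-\varepsilon)$ is in the capacity region. The function $R$ is concave and non-decreasing, and $(R(0),C_2)$ is a corner point. Statements on the other corner point follow by exchanging the users.

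It is now known that $R(0)=R_1^*$. Two questions remain.
\begin{question}\label{q1}
{\em What is the slope $\lambda\triangleq\lim_{\varepsilon\downarrow0}(R(\varepsilon)-R_1^*)/\varepsilon$?}
\end{question}
\begin{question}\label{q2}
{\em How does $R(\varepsilon)-R_1^*$ behave for a fixed $\varepsilon>0$ when the gains are fixed and the powers are large?}
\end{question}

\subsection{On the Location of the Corner Points}
The equality $R(0)=R_1^*$ was asserted by Costa \cite{Costa85}, and a gap in the proof was found in \cite{Sason04}. Sason \cite[Theorem~1]{Sason15} deduced two bounds on $R(\varepsilon)$ from \cite{ETW} and \cite{Kramer}. The one that is relevant at high powers is
\begin{equation}\label{eq:sason}
R(\varepsilon)\le R_1^*+\gamma\Bigl(\frac{P_1}{(1+aP_1)(1+bP_2)}\Bigr)+2\varepsilon .
\end{equation}
It locates the corner point in the {\em interference-limited regime}, where $a,b$ are fixed and $P_1,P_2\to\infty$. Polyanskiy and Wu \cite{PW} then proved that $R(\varepsilon)\le R_1^*+O(\sqrt\varepsilon)$ for all powers; see also \cite{Rioul}.

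\subsection{On the Slope for One-Sided GICs}
For a one-sided GIC ($b=0$), Costa and Nair \cite{CN} computed the slope of the Han--Kobayashi region \cite{HK} with Gaussian inputs. Gohari, Nair and Ng \cite{GNN} gave a finite upper bound on the slope of the capacity region; see \cite{Liu} for a discussion. Such bounds, like the one in \cite{PW}, apply to a weak GIC once $X_2$ is revealed to receiver~1. This step is costly: no bound that uses it can have a slope below $1/a$ (see Remark~\ref{rem:Z}).

\subsection{On Weak GICs at High Powers}
For a symmetric GIC, Nam \cite{Nam} bounded the high-SNR symmetric capacity to within about $0.1$~bit, and determined it for $a=\frac14$ and $a=\frac12$. Gaussian Han--Kobayashi coding is not exactly optimal in general, as Wydaeghe's counterexample with $a=b=\frac12$ shows \cite{Wyd}.

We answer Question~\ref{q1} in the interference-limited regime when $a\ge\frac12$ and $a+b\ge1$, and on a further set of gains. For all other weak gains we give bounds that do not meet. We answer Question~\ref{q2} for every $\varepsilon$ on symmetric GICs with $a\ge\frac35$. To the best of our knowledge, the limiting slope was not known for any fixed $a,b\in(0,1)$.

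The converse follows a path of Gaussian observations of the two codewords. It relies on the I-MMSE relations \cite{GSV,PV} and on the concavity of mutual information in the matrix SNR \cite{Lamarca,RPD}. Side information on both codewords was used in \cite{Nam}. A different path of observations was recently used by Tan and Jafar \cite{TJ} for the sum-rate under noisy interference.

\subsection{Organization of this paper}
Section~\ref{sec:slope} treats the slope. Section~\ref{sec:excess} treats an arbitrary back-off, and Section~\ref{sec:summary} lists what remains open.

\section{On the Slope at the Corner Points of a Weak GIC}\label{sec:slope}
Let $L\triangleq\log\frac1b$ and $G(q)\triangleq\gamma(q)-\gamma(aq)$, and define
\begin{equation}\label{eq:mu}
\mu=\mu(a,b)\triangleq\max_{q>0}\frac{G(q)}{\gamma(q)+L/2}
=\max_{q>0}\frac{\log\frac{1+q}{1+aq}}{\log\frac{1+q}{b}} .
\end{equation}
By Lemma~\ref{lem:mu} below, the maximizer $q^*=q^*(a,b)$ is unique and $0<\mu<1-a$. For $q>0$, let
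\begin{equation}\label{eq:tau}
\ell(q)\triangleq C_2-\gamma\Bigl(\frac{bP_2}{1+q}\Bigr),\qquad
\tau(q)\triangleq\min\Biggl\{1,\ \frac{\gamma\bigl(\frac{P_1}{1+bP_2}\bigr)-R_1^*}{G(q)+L/2}\Biggr\}.
\end{equation}
Both quantities are positive.

\begin{theorem}\label{thm:main}
{\em Consider a weak two-user GIC, and let
$$\bar\mu\triangleq\begin{cases}\mu(a,b), & \text{if } a\ge\frac12 \text{ and } a+b\ge1,\\[2pt]
\max\bigl\{\mu(a,\max\{b,1-a\}),\ (1-a)^2\bigr\}, & \text{otherwise,}\end{cases}
\qquad \eta\triangleq\frac{7(1-a)}{a(1+bP_2)-4}.$$
\begin{enumerate}
\item If $a(1+bP_2)\ge9$, then for every $P_1>0$ and $\varepsilon\ge0$, every achievable pair with $R_2\ge C_2-\varepsilon$ satisfies
\begin{equation}\label{eq:main}
R_1\le R_1^*+(1+\bar\mu+\eta)\,\varepsilon .
\end{equation}
\item If $b(1+aP_1)\ge1+q^*$, then $R(\varepsilon)\ge R_1^*+(1+\mu)\varepsilon$ for $0\le\varepsilon\le\varepsilon_0\triangleq\tau(q^*)\ell(q^*)$.
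\item Suppose that $a+b\ge1$, and that $a\ge\frac12$ or $\mu\ge(1-a)^2$. Under the two conditions on the powers,
\begin{equation}\label{eq:sandwich}
(1+\mu)\,\varepsilon\le R(\varepsilon)-R_1^*\le(1+\mu+\eta)\,\varepsilon,\qquad 0\le\varepsilon\le\varepsilon_0 .
\end{equation}
In particular, $\lambda\to1+\mu(a,b)$ as $P_1,P_2\to\infty$. If also $P_1/P_2\to k\in(0,\infty)$, then $\varepsilon_0$ has a positive limit, so the boundary of the capacity region is asymptotically a segment next to the corner point.
\end{enumerate}}
\end{theorem}

\subsection{Preliminaries}
\begin{lemma}\label{lem:mu}
{\em Let $\Phi_a(q)\triangleq\frac{1+aq}{1-a}\log\frac{1+q}{1+aq}-\log(1+q)$.
\begin{enumerate}
\item $\Phi_a$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Moreover, $\Phi_a(q^*)=L$ and $\mu=\frac{1-a}{1+aq^*}$.
\item With $u=aq$, we have $\Phi_a(q)\ge\frac{\log(1/a)}{1-a}\bigl(u-\log(1+u)\bigr)\ge u-\log(1+u)$.
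\item If $0<a'<a$, then $\mu(a',b)\le\mu(a,b)+\frac{a-a'}{a'}$.
\end{enumerate}}
\end{lemma}
\begin{proof}
We have $\Phi_a(0)=0$, and the concavity of the logarithm gives
$$\Phi_a'(q)=\frac a{1-a}\log\frac{1+q}{1+aq}\ge\frac a{1-a}\cdot\frac{aq}{1+aq}\,\log\frac1a .$$
Integration gives Item~2 and the first claim of Item~1. The derivative of the ratio in \eqref{eq:mu} has the sign of $L-\Phi_a(q)$, which gives the rest of Item~1. Item~3 follows from \eqref{eq:mu} and
$\log\frac{1+aq}{1+a'q}\le\frac{(a-a')q}{1+a'q}\le\frac{a-a'}{a'}\log(1+q)$.
\end{proof}

Fix a code of length $n$, and denote the two codewords by $X$ and $W$. They are independent and finitely supported, with $\E\|X\|^2\le nP_1$ and $\E\|W\|^2\le nP_2$. Below, $Z$ and $Z'$ are independent standard Gaussian vectors, and $Y_1,Y_2$ are the output blocks. Let
$$f(s)\triangleq I(X;\sqrt s\,X+Z),\qquad g(t)\triangleq I(W;\sqrt t\,W+Z),\qquad D(t)\triangleq n\gamma(tP_2)-g(t).$$
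By \cite{GSV}, $2f'(s)$ and $2g'(t)$ are the minimum mean-square errors (MMSEs) in these two channels. A comparison with the linear estimator shows that $D$ is non-decreasing, and $D(0)=0$.

For a matrix $\mathsf H$ with two columns, observe $(\mathsf H\otimes I_n)\binom XW$ in standard Gaussian noise. Up to sufficient statistics, this observation depends only on
$$\mathsf H^{\mathsf T}\mathsf H=\begin{pmatrix}s&z\\z&t\end{pmatrix}.$$
Let $\Psi(s,t,z)$ be its mutual information with $(X,W)$. We use the following known facts \cite{PV,Lamarca,RPD}. The function $\Psi$ is continuous and concave on the positive semidefinite cone. In the interior of the cone it is continuously differentiable, with
\begin{equation}\label{eq:grad}
\Psi_s=\tfrac12M_{11},\qquad\Psi_t=\tfrac12M_{22},\qquad\Psi_z=M_{12}.
\end{equation}
Here $M_{11},M_{22},M_{12}$ are the traces of the blocks of the MMSE matrix of $(X,W)$. Define
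$$K(s,t,z)\triangleq f(s)+g(t)-\Psi(s,t,z).$$
By the chain rule, $K$ is the conditional mutual information between $X$ and $W$ given the observation.

\begin{lemma}\label{lem:K}
{\em $K$ is non-negative, non-increasing in $s$ and in $t$, and non-decreasing in $z\ge0$.}
\end{lemma}
\begin{proof}
Revealing $W$ reduces the MMSE of $X$ to $2f'(s)$. Hence $K_s=f'(s)-\frac12M_{11}\le0$, and similarly $K_t\le0$. As a function of $z$, $K$ is convex and non-negative, and it vanishes at $z=0$. It is therefore non-decreasing for $z\ge0$.
\end{proof}

The two receivers correspond to $K_1\triangleq K(1,b,\sqrt b)$ and $K_2\triangleq K(a,1,\sqrt a)$, and
\begin{equation}\label{eq:rates}
I(X;Y_1)=f(1)-K_1,\qquad I(W;Y_2)=g(1)-K_2 .
\end{equation}

\subsection{An Upper Bound on the Output Information}
The next lemma conditions on a posterior sample of the codeword. Conditioning on a noisy observation and resampling from the posterior are standard devices; see, e.g., \cite{EM}. Here, the information lost by resampling pays for the residual variance.

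\begin{lemma}\label{lem:resample}
{\em Let $V$ be independent of $(X,Z)$ with $\E\|V\|^2\le nQ$, and let $c>0$. Then
$$I(X,V;\sqrt c\,X+V+Z)\le f\Bigl(\frac{4c}{1+Q}\Bigr)+n\gamma(Q).$$}
\end{lemma}
\begin{proof}
Let $s=\frac{4c}{1+Q}$ and $U=\sqrt s\,X+Z'$. Let $X'$ be a conditionally independent copy of $X$ given $U$, with $(X,U,X')$ independent of $(V,Z)$. Put $\rho=\E\|X-X'\|^2$ and $\bar U=\E[U|X,X']$.

The law of $U$ given $X'$ is $\mathcal N(\sqrt s\,X',I_n)$. The relative entropy of any law with respect to this Gaussian is at least half the squared distance between the means. Since $X$ and $X'$ are exchangeable given $U$,
$$I(X;U|X')\ge\tfrac12\E\|\bar U-\sqrt s\,X'\|^2
=\tfrac14\E\bigl[\|\bar U-\sqrt s\,X\|^2+\|\bar U-\sqrt s\,X'\|^2\bigr]\ge\frac{s\rho}8 .$$
Also $I(X;U,X')=f(s)$, so $I(X;X')\le f(s)-s\rho/8$. For $Y=\sqrt c\,X+V+Z$, data processing and the maximum-entropy bound now give
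\begin{align*}
h(Y)-h(Z)&\le I(X';X)+h(Y-\sqrt c\,X')-h(Z)\\
&\le f(s)-\frac{s\rho}8+n\gamma\Bigl(Q+\frac{c\rho}n\Bigr)
\le f(s)+n\gamma(Q)-\frac{s\rho}8+\frac{c\rho}{2(1+Q)} .
\end{align*}
The last two terms cancel.
\end{proof}

\subsection{An Interpolation Inequality}
Let $0<s_0<s_1<1$ and $p>-s_0$. Define $x_2<x_1<x_0$ and related constants by
\begin{gather}
x_2=\frac1{1+p},\qquad x_1=\frac1{s_1+p},\qquad x_0=\frac1{s_0+p},\qquad m=\frac{x_1-x_2}{x_0-x_2},\qquad\kappa=1-m,\nonumber\\
\omega=\log\frac{x_0}{x_2}-\frac1\kappa\log\frac{x_0}{x_1},\qquad\xi=\frac{1-s_1}{(s_1+p)(1+bP_2)} .\label{eq:const}
\end{gather}

\begin{lemma}\label{lem:path}
{\em We have $\omega>0$, and the quantity
$$T\triangleq f(1)-f(s_0)-\frac{(1+\xi)^2}\kappa\bigl(f(s_1)-f(s_0)\bigr)$$
satisfies the following bounds.
\begin{itemize}
\item[(a)] If $m(x_0/x_2-1)^2\le1$, $b\le t_1<t_2\le1$ and $t_2(1-s_1)\le b$, then
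$$T\le K_1+\omega\,\frac{D(t_2)-D(t_1)}{\log(t_2/t_1)} .$$
\item[(b)] If $\omega\le L$ and $e^\omega(1-s_1)\le1$, then $T\le K_1+D(be^\omega)-D(b)$.
\item[(c)] If $s_1=a\ge\frac12$, $a+b\ge1$ and $m(x_0/x_1-1)^2\le1$, then
$$T\le K_1+\frac\omega L\bigl(K_2+D(1)-D(b)\bigr).$$
\end{itemize}}
\end{lemma}
\begin{proof}
For $x\in[x_2,x_0]$, let
$$y=\kappa x+mx_0,\qquad s=\frac1x-p,\qquad\sigma=\frac1y-p,\qquad d=s-\sigma=\frac1x-\frac1y .$$
As $x$ increases, $s$ decreases from $1$ to $s_0$, and $\sigma$ decreases from $s_1$ to $s_0$. Since $d'=\kappa/y^2-1/x^2<0$, the difference $d$ decreases from $1-s_1$ to $0$. Furthermore,
\begin{equation}\label{eq:dy}
d\,y=m\Bigl(\frac{x_0}x-1\Bigr)\le\frac{1-s_1}{s_1+p},\qquad\int_{x_2}^{x_0}d\;\mathrm dx=\omega,
\end{equation}
so $\omega>0$. The function
$$\varphi(x)\triangleq\frac{f'(s)}{x^2}-(1+\xi)^2\,\frac{f'(\sigma)}{y^2}$$
has integral $T$ over $[x_2,x_0]$. For $t\in[b,1]$, let $z=\sqrt{td}$ and $\Omega(x,t)\triangleq K(s,t,z)$. The point $(s,t,z)$ is interior to the cone because $st-z^2=t\sigma>0$. By Lemma~\ref{lem:K},
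\begin{equation}\label{eq:ends}
\Omega(x_0,t)=0,\qquad\Omega(x_2,t)\le K_1\quad\text{if } t(1-s_1)\le b .
\end{equation}

{\em Step 1: An estimation bound.} The point $(s,t,z)$ is realized by the observations
$$U=\sqrt\sigma\,X+Z',\qquad V=\sqrt d\,X+\sqrt t\,W+Z .$$
Let $\hat X=\E[X|U]$ and $\beta=1/(1+tP_2)$. We estimate
$$\frac Xx+zW=\frac Xy+\sqrt d\,(V-Z)\qquad\text{by}\qquad\frac{\hat X}y+\sqrt d\,V-\beta\sqrt d\,\bigl(V-\sqrt d\,\hat X\bigr).$$
The error is a sum of three orthogonal terms,
$$\Bigl(\frac1y+\beta d\Bigr)(X-\hat X)+\beta zW-(1-\beta)\sqrt d\,Z .$$
By \eqref{eq:dy} and $t\ge b$, we have $\beta d\,y\le\xi$. Therefore
$$\frac{M_{11}}{x^2}+\frac{2zM_{12}}x+z^2M_{22}\le\frac{2(1+\xi)^2f'(\sigma)}{y^2}+\frac{nz^2P_2}{1+tP_2} .$$
In view of \eqref{eq:grad}, this is equivalent to
\begin{equation}\label{eq:J}
J\triangleq-\Bigl(\frac{K_s}{x^2}+\frac{zK_z}x+z^2K_t\Bigr)\le-\varphi(x)+d\,tD'(t).
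\end{equation}

{\em Step 2: A differential inequality.} For $x<x_0$, the chain rule gives
$$\partial_x\Omega=-\frac{K_s}{x^2}+\frac{d'}{2d}\,zK_z,\qquad t\,\partial_t\Omega=tK_t+\frac12\,zK_z .$$
Since $d'+2d/x=d^2-m/y^2$, it follows that for $\theta\in\{0,1\}$
$$\partial_x\Omega-\theta d\,t\,\partial_t\Omega=J+(1-\theta)z^2K_t+\frac{(1-\theta)d^2-m/y^2}{2d}\,zK_z .$$
By Lemma~\ref{lem:K}, $K_t\le0\le K_z$. By \eqref{eq:dy}, $d^2\le m/y^2$ is equivalent to $m(x_0/x-1)^2\le1$. Hence
\begin{equation}\label{eq:pde}
\partial_x\Omega-\theta d\,t\,\partial_t\Omega\le-\varphi(x)+d\,tD'(t)
\end{equation}
holds always for $\theta=1$, and it holds for $\theta=0$ whenever $m(x_0/x-1)^2\le1$.

{\em Step 3: Integration.} In case (a), \eqref{eq:pde} holds with $\theta=0$ on the whole interval. Integrating over $x$ and using \eqref{eq:ends} gives $T\le K_1+\omega\,tD'(t)$ for $t\in[t_1,t_2]$. Averaging with respect to $\mathrm dt/t$ proves (a).

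In case (b), take $\theta=1$ and follow the curve $t(x)=b\exp\bigl(\int_x^{x_0}d\bigr)$, which runs from $be^\omega\le1$ down to $b$. Then \eqref{eq:pde} states that the derivative of $\Omega(x,t(x))+D(t(x))$ is at most $-\varphi(x)$. Integration and \eqref{eq:ends} prove (b).

In case (c), let $\bar\Omega(x)=\int_b^1\Omega(x,t)\,\mathrm dt/t$. Since $1-a\le b$, \eqref{eq:ends} gives $\bar\Omega(x_2)\le LK_1$ and $\bar\Omega(x_0)=0$. Use $\theta=1$ for $x\le x_1$ and $\theta=0$ for $x>x_1$. Integrating \eqref{eq:pde} over $t$ gives
$$\bar\Omega'(x)\le\theta d\,\bigl(\Omega(x,1)-\Omega(x,b)\bigr)-L\varphi(x)+d\,\bigl(D(1)-D(b)\bigr).$$
For $x\le x_1$ we have $s\ge a$ and $d\le1-a\le a$. Thus $\Omega(x,1)=K(s,1,\sqrt d)\le K_2$ by Lemma~\ref{lem:K}. Since $\Omega(x,b)\ge0$, the first term on the right is at most $d\,K_2$ for all $x$. Integration over $x$ proves (c).
\end{proof}

\subsection{The Converse Part}
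\begin{proof}[Proof of Item~1 of Theorem~\ref{thm:main}]
Let $s_0=4/(1+bP_2)$, so that $s_0\le4a/9$. Define
\begin{align*}
A&\triangleq f(a)-f(s_0), & B&\triangleq f(1)-f(s_0)-K_1,\\
H&\triangleq K_2+D(1)-D(b), & \delta&\triangleq nC_2-I(W;Y_2).
\end{align*}
By \eqref{eq:rates}, $\delta=K_2+D(1)=H+D(b)$, so $0\le H\le\delta$. Lemma~\ref{lem:resample}, applied to $Y_1$ and to $Y_2$, gives
\begin{align*}
f(1)+g(b)-K_1&\le f(s_0)+n\gamma(bP_2),\\
f(a)+g(1)-K_2&\le f\Bigl(\frac{4a}{1+P_2}\Bigr)+nC_2\le f(s_0)+nC_2 .
\end{align*}
In other words,
\begin{equation}\label{eq:AB}
B\le\delta-H,\qquad0\le A\le\delta .
\end{equation}
Also, $I(W;Y_2)=I(X,W;Y_2)-f(a)\le nS-f(a)$. With \eqref{eq:rates}, this gives
\begin{equation}\label{eq:sum}
\Sigma\triangleq I(X;Y_1)+I(W;Y_2)-nS\le B-A .
\end{equation}

For a value $q>0$ chosen below, apply Lemma~\ref{lem:path} with $s_1=a$ and $p=(1-s_0)/q-s_0$. With $a'\triangleq(a-s_0)/(1-s_0)$, the constants in \eqref{eq:const} satisfy
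\begin{equation}\label{eq:param}
\frac{x_0}{x_2}=1+q,\qquad\frac{x_0}{x_1}=1+a'q,\qquad m=\frac{1-a'}{1+a'q},\qquad\kappa\omega=m\,\Phi_{a'}(q).
\end{equation}
Let $\xi_0=\eta/7\le\frac15$. Then $\xi\le\xi_0$ and $(a-a')/a'=4\xi_0$.

{\em Case 1: $a\ge\frac12$ and $a+b\ge1$.} Take $q=q^*(a',b)$, so that $m=\mu(a',b)$ and $\kappa\omega=mL$. With $u=a'q$, Item~2 of Lemma~\ref{lem:mu} gives $b\le(1+u)e^{-u}$. Since $1-a'=(1-a)/(1-s_0)\le9b/5$,
$$m\Bigl(\frac{x_0}{x_1}-1\Bigr)^2=\frac{(1-a')u^2}{1+u}\le\frac95\,u^2e^{-u}\le\frac{36}{5e^2}<1 .$$
Thus Lemma~\ref{lem:path}(c) applies, and it gives $\kappa(T-K_1)\le mH$.

{\em Case 2: all other gains.} Let $\bar b=\max\{b,1-a\}$ and $q=\min\{q^*(a',\bar b),\,1/(1-a')\}$. Then
$$m=\max\{\mu(a',\bar b),(1-a')^2\},\qquad\kappa\omega\le m\log(1/\bar b).$$
The condition $mq^2\le1$ is equivalent to $(1-a')q\le1$, so it holds. Lemma~\ref{lem:path}(a) with $t_1=b$ and $t_2=b/\bar b$ again gives $\kappa(T-K_1)\le mH$.

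In both cases $m\le\bar\mu+4\xi_0$. This follows from Item~3 of Lemma~\ref{lem:mu} and from $(1-a')^2-(1-a)^2\le2(1-a')(a-a')\le(a-a')/a'$. Since $\kappa(T-K_1)=\kappa B-(1+\xi)^2A$, \eqref{eq:AB} gives
$$(1-m)B\le(1+\xi_0)^2A+m(\delta-B).$$
Consequently, by \eqref{eq:AB} and \eqref{eq:sum},
$$\Sigma\le B-A\le m\delta+(2\xi_0+\xi_0^2)A\le(\bar\mu+\eta)\,\delta .$$
This holds for every code. Fano's inequality yields $R_1+R_2-S\le(\bar\mu+\eta)(C_2-R_2)$ for all achievable pairs, which implies \eqref{eq:main}.
\end{proof}

\subsection{The Direct Part}
The scheme is an instance of Han--Kobayashi coding \cite{HK}. Two-phase schemes of this type were used for the sum-rate in \cite{Sason04} and \cite{Nam}.

\begin{lemma}\label{lem:ach}
{\em If $q>0$ and $b(1+aP_1)\ge1+q$, then the pair with $R_2=C_2-\tau(q)\ell(q)$ and $R_1+R_2=S+\tau(q)G(q)$ is achievable.}
\end{lemma}
\begin{proof}
Write $\tau=\tau(q)$ and $\ell=\ell(q)$, and note that $P_1>q$. Split the block into two phases of relative lengths $\tau$ and $1-\tau$, and use independent Gaussian codebooks.
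\begin{itemize}
\item User~2 sends a separate codeword of power $P_2$ in each phase. The rates per use of the phase are $r=\gamma(bP_2/(1+q))$ and $C_2$.
\item User~1 sends a private codeword of power $q$ in the first phase, at rate $\gamma(q)$ per use of that phase.
\item User~1 also sends one common codeword over the whole block, with powers $P_1-q$ and $P_1$ in the two phases. Its rate is $R_0=S-\tau\gamma(aq)-R_2=R_1^*+\tau(\ell-\gamma(aq))$.
\end{itemize}
These rates add up to the stated pair.

Receiver~2 treats the private codeword as noise and decodes the other three jointly. By assumption,
$$\gamma\Bigl(\frac{P_2}{1+aP_1}\Bigr)\le r\le\gamma\Bigl(\frac{P_2}{1+aq}\Bigr).$$
Hence $(S-\gamma(aq)-r,\,r)$ is in the multiple-access region of the first phase, and $(R_1^*,C_2)$ is in that of the second phase. Each constraint for joint decoding is a weighted sum of constraints of these two regions, so all of them hold.

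Receiver~1 first decodes the common codeword, treating the rest as noise. This succeeds if
$$R_0\le\gamma\Bigl(\frac{P_1}{1+bP_2}\Bigr)-\tau\gamma\Bigl(\frac q{1+bP_2}\Bigr).$$
This condition follows from \eqref{eq:tau}, because
\begin{equation}\label{eq:ell}
\ell+\gamma\Bigl(\frac q{1+bP_2}\Bigr)=\gamma(q)+\frac12\log\frac{1+P_2}{1+bP_2}\le\gamma(q)+\frac L2 .
\end{equation}
In the first phase, receiver~1 then decodes the codeword of user~2 at rate $r$, and finally the private codeword.
\end{proof}

\begin{proof}[Proof of Items~2 and~3 of Theorem~\ref{thm:main}]
By \eqref{eq:mu} and \eqref{eq:ell}, $G(q^*)\ge\mu\,\ell(q^*)$. Time sharing between $(R_1^*,C_2)$ and the pair of Lemma~\ref{lem:ach} proves Item~2. Under the assumptions of Item~3 we have $\bar\mu=\mu$, which gives \eqref{eq:sandwich}. Finally, if $P_1/P_2\to k$, then $\ell(q^*)\to\gamma(q^*)+L/2$, and the numerator in \eqref{eq:tau} tends to $\gamma(k/b)-\gamma(ak)>0$.
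\end{proof}

\begin{remark}\label{rem:Z}
{\em For a one-sided GIC, superposition coding with private power $q\le P_1$ achieves $R_2=\gamma(P_2/(1+aq))$ and $R_1+R_2=S+G(q)$. Letting $q\to0$ shows that its slope is at least
$$1+\frac{(1-a)(1+P_2)}{aP_2}>\frac1a>2-a>1+\bar\mu .$$
Thus, for every weak GIC and all large $P_2$, \eqref{eq:main} is strictly tighter near the corner point than any bound that reveals $X_2$ to receiver~1. This includes those of \cite{PW} and \cite{GNN}. For large $P_2$, it is also tighter than \eqref{eq:sason} for every $\varepsilon$.}
\end{remark}

\begin{remark}
{\em If $a_{12},a_{21}\in[\frac12,1)$, Item~3 applies to both corner points. For any $a\in(0,1)$, it also applies when $b$ is close enough to~1, because $\mu(a,b)\to1-a$ as $b\to1$.}
\end{remark}

\begin{example}
{\em Let $a=b=\frac12$ and $P_1=P_2=P$, as in \cite[Example~2]{Sason15}. Then $q^*\approx2.40$, and the limiting slope is $1+\mu\approx1.227$. For $P=100$, Theorem~\ref{thm:main} gives $1.227\le\lambda\le1.390$, with $\varepsilon_0\approx0.81$~bit. For $P=1000$, it gives $1.227\le\lambda\le1.242$. The earlier bounds in Remark~\ref{rem:Z} have slopes of at least~2.

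For $a=b=\frac14$, Item~3 does not apply. Items~1 and~2 confine the slope asymptotically to $[1.309,1.563]$, while one-sided bounds have slopes above~4.}
\end{example}

\section{The Excess Rate w.r.t. the Corner Points for an Arbitrary Back-Off}\label{sec:excess}
The total rate at the corner point is $S$. A back-off of $\varepsilon$ increases it by
$$\Delta(\varepsilon)\triangleq R(\varepsilon)-R_1^*-\varepsilon .$$
This section considers a symmetric GIC, where $a=b$ and $P_1=P_2=P$. As $P\to\infty$, the quantities $\tau(q)$ and $\tau(q)\ell(q)$ in \eqref{eq:tau} tend to
$$\tau_q\triangleq\frac L{L+2G(q)},\qquad\varepsilon_q\triangleq\tau_q\Bigl(\gamma(q)+\frac L2\Bigr)=\frac L2+\tau_q\,\gamma(aq).$$
Since $\varepsilon_q$ is continuous in $q$ and tends to infinity, every $\varepsilon\ge\varepsilon_{q^*}$ equals $\varepsilon_q$ for some $q\ge q^*$.

\begin{theorem}\label{thm:curve}
{\em Consider a symmetric GIC with $\frac35\le a<1$. For every fixed $\varepsilon\ge0$,
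$$\lim_{P\to\infty}\Delta(\varepsilon)=\begin{cases}\mu(a,a)\,\varepsilon, & \text{if } \varepsilon\le\varepsilon_{q^*},\\[2pt]
\tau_q\,G(q), & \text{if } \varepsilon=\varepsilon_q \text{ with } q\ge q^* .\end{cases}$$}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ach}, together with the concavity and monotonicity of $R$, gives
$$\liminf_{P\to\infty}\Delta(\varepsilon)\ge\frac\varepsilon{\varepsilon_q}\,\tau_qG(q),\qquad0\le\varepsilon\le\varepsilon_q .$$
This is the required lower bound in both cases. The upper bound in the first case is \eqref{eq:main}.

For the second case, fix $q\ge q^*$, and let
\begin{equation}\label{eq:w}
u=aq,\qquad\nu=\frac{1-a}{a+u},\qquad w=\frac{\nu\,\Phi_a(q)}L=\frac{2\bigl(G(q)-\nu\gamma(aq)\bigr)}L .
\end{equation}
Then $\nu\le w<1$, since $\Phi_a(q)\ge L$ and $2G(q)<L$. We keep the notation of the converse part, with this value of $q$. As $P\to\infty$, we have $s_0\to0$, $p\to1/q$ and $\xi\to0$. By \eqref{eq:param}, also $1/\kappa\to1+\nu$ and $w_P\triangleq\omega/L\to w$. We claim that
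\begin{equation}\label{eq:claim}
B-A\le\nu A+wH+o(1)\,\delta,
\end{equation}
where $o(1)\to0$ as $P\to\infty$, uniformly over $n$ and over the codes.

{\em Case 1: $u\le3$.} Here $m(x_0/x_1-1)^2\to(1-a)u^2/(1+u)\le\frac9{10}$. Hence Lemma~\ref{lem:path}(c) applies for large $P$. It gives \eqref{eq:claim}, because $0\le A,H\le\delta$.

{\em Case 2: $u>3$.} By Item~2 of Lemma~\ref{lem:mu},
$$w\ge\frac{u-\log(1+u)}{a+u}\ge\frac{3-\log4}{a+3}>\Bigl(\frac{1-a}a\Bigr)^2 .$$
The second inequality holds because the ratio increases in $u$. The third holds because $(a+3)(1-a)^2/a^2\le1.6<3-\log4$ for $a\ge\frac35$. For large $P$, we thus have $p>0$ and $(1-a)^2/a^2<w_P<1$. Define $c\in(s_0,a)$ by
\begin{equation}\label{eq:c}
w_P=\frac{(1-a)(c-s_0)}{(a-s_0)(1-c)} .
\end{equation}
Then $c$ converges to a point of $(0,a)$. Since $(c-s_0)/(a-s_0)\le c/a$, we get $c/(1-c)\ge(1-a)/a$, that is, $c\ge1-a$.

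For a function $F$ and for $s<s'$, let
$$T_F(s,s')\triangleq F(1)-F(s)-\frac{(1-s)(s'+p)}{(s'-s)(1+p)}\bigl(F(s')-F(s)\bigr).$$
The fraction is the constant $1/\kappa$ of \eqref{eq:const} for the pair $(s,s')$. We have
\begin{equation}\label{eq:split}
T_F(s_0,a)=(1-w_P)\,T_F(c,a)+w_P\,T_F(s_0,c).
\end{equation}
Indeed, the coefficient of $F(c)$ on the right vanishes by \eqref{eq:c}. The difference of the two sides therefore involves only $F(s_0)$ and $F(a)$. It vanishes for $F=1$ and for $F(s)=1/(s+p)$, so it vanishes identically.

Let $\omega'$ and $\omega''$ be the constants $\omega$ of the pairs $(c,a)$ and $(s_0,c)$. Taking $F(s)=\log(s+p)$ in \eqref{eq:split} gives
\begin{equation}\label{eq:omega}
(1-w_P)\,\omega'=w_P\,(L-\omega'').
\end{equation}
In particular, $\omega''<L$. Put $t^*=ae^{\omega''}<1$.

Since $e^{\omega''}(1-c)\le(1-c)/a\le1$, Lemma~\ref{lem:path}(b) applies to the pair $(s_0,c)$. For the pair $(c,a)$, we have
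$$m\Bigl(\frac{x_0}{x_2}-1\Bigr)^2=\frac{(1-a)(1-c)}{(a+p)(c+p)}\le1,$$
so Lemma~\ref{lem:path}(a) applies with $t_1=t^*$ and $t_2=1$. In both applications, $\xi\to0$, $\kappa$ has a positive limit, and the increment of $f$ is at most $A\le\delta$. Therefore
\begin{align*}
T_f(s_0,c)&\le K_1+D(t^*)-D(a)+o(1)\,\delta,\\
T_f(c,a)&\le K_1+\frac{\omega'}{L-\omega''}\bigl(D(1)-D(t^*)\bigr)+o(1)\,\delta .
\end{align*}
By \eqref{eq:split} and \eqref{eq:omega}, $T_f(s_0,a)\le K_1+w_PH+o(1)\delta$. Since $T_f(s_0,a)-K_1=B-A/\kappa$, this proves \eqref{eq:claim}.

It remains to eliminate $A$ and $H$. By \eqref{eq:AB}, $A\le\delta-H-(B-A)$. Hence \eqref{eq:sum} and \eqref{eq:claim} give
$$(1+\nu)\Sigma\le(\nu+o(1))\,\delta+(w-\nu)H .$$
By the symmetry of the channel, $I(X;Y_1)\le nS-g(a)$, and so
$$\Sigma\le g(1)-g(a)-K_2=n\bigl(\gamma(P)-\gamma(aP)\bigr)-H\le\frac{nL}2-H .$$
As $w\ge\nu$, the last two bounds imply that $(1+w)\Sigma\le(\nu+o(1))\delta+(w-\nu)nL/2$. By Fano's inequality,
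$$(1+w)\limsup_{P\to\infty}\Delta(\varepsilon_q)\le\nu\Bigl(\varepsilon_q-\frac L2\Bigr)+\frac{wL}2=\nu\tau_q\gamma(aq)+\frac{wL}2 .$$
By \eqref{eq:w} and the identity $\tau_qG(q)=(1-\tau_q)L/2$, the right-hand side equals $(1+w)\tau_qG(q)$.
\end{proof}

\begin{remark}
{\em The limit in Theorem~\ref{thm:curve} tends to $\frac14\log\frac1a$ as $\varepsilon\to\infty$, which agrees with the high-SNR rate achieved in \cite{Nam}. The corresponding consequence of \eqref{eq:sason} is $\limsup_{P\to\infty}\Delta(\varepsilon)\le\varepsilon$, and this is not tight for any $\varepsilon>0$.}
\end{remark}

\section{Summary and Outlook}\label{sec:summary}
For every weak GIC with $a(1+bP_2)\ge9$, Theorem~\ref{thm:main} gives a supporting line through the corner point. In the interference-limited regime, its slope replaces the coefficient~2 in \eqref{eq:sason} by a number below $2-a$. For $a\ge\frac12$ and $a+b\ge1$, this number is $1+\mu(a,b)$, and it cannot be improved. For symmetric GICs with $a\ge\frac35$, Theorem~\ref{thm:curve} gives the limiting trade-off for every fixed back-off.

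The following problems remain open.
\begin{enumerate}
\item Outside the gains in Item~3 of Theorem~\ref{thm:main}, the limiting slope is only bounded between $1+\mu$ and $1+\bar\mu$.
\item At finite powers, the slope is determined only to within $\eta$.
\item Theorem~\ref{thm:curve} has not been extended to asymmetric GICs or to $a<\frac35$.
\end{enumerate}

\end{document}
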